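# Robust Learning of Fisher Discriminants for Gaussian Classes with Unknown, Bounded Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed linear discriminant, uncertain class covariances can safely be replaced by an upper bound. This can fail for a discriminant learned from data, since less noise can make learning harder. We determine the worst-case price of this effect for Gaussian classes whose covariances are unknown but lie below known matrices. Take any learning rule that uses $n$ samples per class, drawn with the bounding covariances. We construct a rule that uses $2n+\ell$ samples and attains the same expected Fisher ratio, less $1/\ell$, for all means and all smaller covariances, in any dimension. The factor two cannot be improved: in sufficiently high dimension, there are problems that are solved almost perfectly with $n$ samples when the covariances are known, and on which every classifier trained on $2n-1$ samples has worst-case error near $1/2$ when they are not. We also prove the factor-two upper bound for nonlinear classifiers (asymptotically, with equal class probabilities and a common covariance bound), and for estimating any function of a Gaussian mean under squared loss.

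## 1 Introduction

Consider two classes $\mathbf X\sim\mathcal N(\mu_x,\Sigma_x)$ and $\mathbf Y\sim\mathcal N(\mu_y,\Sigma_y)$ in $\mathbb R^d$, with positive definite covariances. We write $\mu=(\mu_x,\mu_y)$, $\Sigma=\mathbf{diag}(\Sigma_x,\Sigma_y)$ and $a=\mu_x-\mu_y$. The Fisher ratio of a discriminant $w$ is

$$
f(w,\mu,\Sigma)=\frac{(w^Ta)^2}{w^T(\Sigma_x+\Sigma_y)w},
$$

with $f=0$ when $w=0$.

Kim, Magnani and Boyd [10] proved a minimax theorem for $f$: when $(\mu,\Sigma)$ ranges over a convex compact set on which $a\ne0$, the best worst-case discriminant is the one matched to a least favorable point. For Frobenius-norm uncertainty in the covariances, this amounts to replacing each covariance by an upper bound. Their motivation was the behavior of discriminant analysis on small training sets. Their theorem, however, concerns a fixed $w$. When $w$ is learned, the uncertain covariance also governs the training data. In this paper we ask what becomes of the minimax theorem in that case.

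We take the means to lie in an arbitrary set $\mathcal M$. It need not be convex, so it can express sparsity, low rank, or any other prior knowledge. The covariances lie in a set $\mathcal S$ with a known upper bound $\bar\Sigma=\mathbf{diag}(\bar\Sigma_x,\bar\Sigma_y)$:

$$
\Sigma\preceq\bar\Sigma\quad\text{for all }\Sigma\in\mathcal S. \tag{1}
$$

A *learner* maps $n\ge1$ independent samples from each class to a discriminant $w$, possibly at random. The *robust learning problem* has the value

$$
V_n(\mathcal M,\mathcal S)=\sup_{\text{learners}}\ \inf_{\mu\in\mathcal M,\ \Sigma\in\mathcal S}\ \mathbf E\,f(w,\mu,\Sigma).
$$

A learner that knows $\Sigma$ can add noise of covariance $\bar\Sigma-\Sigma$ to its data, so $V_n(\mathcal M,\{\Sigma\})\ge V_n(\mathcal M,\{\bar\Sigma\})$. When $\Sigma$ is unknown and $d\gg n$, the covariance of the missing noise cannot in general be estimated accurately.

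Our main result, proved in §2, is that for every $d$, every $\mathcal M$, every $\mathcal S$ satisfying (1), and all integers $n,\ell\ge1$,

$$
V_{2n+\ell}(\mathcal M,\mathcal S)\ \ge\ V_n(\mathcal M,\{\bar\Sigma\})-1/\ell. \tag{2}
$$

This covers the Frobenius-norm model of [10]. If $\bar\Sigma\in\mathcal S$, as for spectral-norm balls and matrix intervals, we obtain a minimax theorem for learning:

$$
V_n(\mathcal M,\mathcal S)\ \le\ \min_{\Sigma\in\mathcal S}V_n(\mathcal M,\{\Sigma\})\ \le\ V_{2n+\ell}(\mathcal M,\mathcal S)+1/\ell. \tag{3}
$$

The robust learner does not estimate the covariance. It smooths the nominal learner and evaluates the result at a complex point, whose imaginary part cancels the unknown noise in expectation.

In §3 we show that the factor two is sharp for every $n$. With $2n-1$ samples, the robust value can be arbitrarily close to zero while the middle term of (3) is arbitrarily large. In §4 we prove the analog of (2) for the misclassification error of arbitrary classifiers. In §5 we treat estimation and testing, and show that for estimation the full factor two can be needed however small the uncertainty is.

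These results concern sample size. The robust learner is given by an explicit integral, which need not be easy to compute. The example in §3 has dimension at least exponential in $n$, and we do not know the best factor when $d$ is polynomial in $n$.

Least favorable covariances are classical for linear filters [14], and affine tests between convex hypotheses need only a covariance bound [9]. Both rely on linearity of the statistic. Nonconvex sets of means call for nonlinear learners, such as those of [7, 8] for rare and weak features. Correlated or unknown noise has been treated for particular problems, including Euclidean-norm tests [2] and functionals of sparse vectors [15]. We know of no earlier dimension-free reduction for arbitrary sets of means.

Our proofs use three existing ideas. Stefanski, Novick and Devanarayan [13] use an imaginary residual to obtain unbiased estimates of analytic functions of a normal mean. The variance computation in §2 is the isometry behind the Segal–Bargmann transform [1]. The exponent in §3 is the one in the heteroscedastic detection boundary of Cai, Jeng and Jin [3]. Our contribution is to show that the first two combine into a comparison valid for all learning rules, and that the third matches it exactly.

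## 2 Robust learning with twice the samples

Let $C\succ0$ be an $m\times m$ matrix, and let $h:\mathbb R^m\to\mathbb R^k$ be square integrable under $\mathcal N(\theta,C)$. For $z\in\mathbb C^m$, define

$$
H(z)=\frac{1}{\sqrt{\det(2\pi C)}}\int h(x)\exp\Big(-\tfrac12(x-z)^TC^{-1}(x-z)\Big)\,dx, \tag{4}
$$

where the transpose involves no conjugation. The integral converges absolutely by the Cauchy–Schwarz inequality. Note that $H$ does not depend on $\theta$.

**Theorem 1.** *Let $0\preceq Q\preceq cC$ with $c\le1/2$. Let $\xi,\xi'\sim\mathcal N(0,Q)$ be independent, let $x\sim\mathcal N(\theta,C)$, and set $\hat h=\operatorname{Re}H(\theta+\xi+i\xi')$. Then*

$$
\mathbf E\,\hat h=\mathbf E\,h(x),\qquad \mathbf{Cov}\,\hat h\preceq c\ \mathbf{Cov}\,h(x). \tag{5}
$$

*Proof.* The map $h\mapsto\hat h$ is linear, so it is enough to treat scalar $h$. After a real affine change of variables, we can assume that $\theta=0$, $C=I$ and $Q=\mathbf{diag}(q_1,\dots,q_m)$, with $q_j\le c$.

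Expand $h$ in the orthonormal Hermite basis, indexed by multi-indices $\alpha$:

$$
h=\sum_\alpha b_\alpha\frac{\mathrm{He}_\alpha}{\sqrt{\alpha!}},\qquad \mathbf E\,h(x)=b_0,\qquad \mathbf{Var}\,h(x)=\sum_{\alpha\ne0}b_\alpha^2 .
$$

For each $z$, the series $\exp(z^Tx-z^Tz/2)=\sum_\alpha z^\alpha\mathrm{He}_\alpha(x)/\alpha!$ converges in mean square. Hence

$$
H(z)=\sum_\alpha b_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}\qquad\text{for every }z\in\mathbb C^m. \tag{6}
$$

The coordinates of $\zeta=\xi+i\xi'$ are independent circular complex Gaussians, with $\mathbf E|\zeta_j|^2=2q_j$. The monomials $\zeta^\alpha$ are therefore orthogonal, and

$$
\mathbf E|\zeta^\alpha|^2=\alpha!\prod_j(2q_j)^{\alpha_j},\qquad \mathbf E\,\zeta^\alpha=0\quad(\alpha\ne0).
$$

Since $2q_j\le2c\le1$, the series (6) at $z=\zeta$ converges in mean square as well as pointwise. It follows that

$$
\mathbf E\,H(\zeta)=b_0,\qquad \mathbf E(H(\zeta)-b_0)^2=0,\qquad \mathbf E|H(\zeta)-b_0|^2\le2c\sum_{\alpha\ne0}b_\alpha^2 .
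$$

The identity $(\operatorname{Re}u)^2=(|u|^2+\operatorname{Re}u^2)/2$ now gives (5). $\square$

To apply the theorem we need an independent copy of the noise in the sample mean. The difference of two observations supplies one.

**Corollary 1.** *Let $T$ be a vector-valued statistic, possibly randomized, of $n$ independent observations from $\mathcal N(\theta,\bar\Gamma)$, where $\bar\Gamma\succ0$ is known. Let $N\ge2n$. There is a statistic $\hat T$ of $N$ independent observations from $\mathcal N(\theta,\Gamma)$ such that*

$$
\mathbf E\,\hat T=\mathbf E\,T,\qquad \mathbf{Cov}\,\hat T\preceq(n/N)\,\mathbf{Cov}\,T
$$

*for every $\Gamma\preceq\bar\Gamma$ and every $\theta$ at which $T$ has finite second moment. In particular, $\mathbf E\|A\hat T\|^2\le\mathbf E\|AT\|^2$ for every fixed linear map $A$.*

*Proof.* Let $h$ be the conditional expectation of $T$ given the sample mean. By sufficiency, $h$ does not depend on $\theta$. It has the same mean as $T$ and no larger covariance. Form $H$ from (4) with $C=\bar\Gamma/n$. For observations $Z_1,\dots,Z_N$ with sample mean $\bar Z$, set

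$$
\hat T=\operatorname{Re}H\Big(\bar Z+i\,\frac{Z_1-Z_2}{\sqrt{2N}}\Big). \tag{7}
$$

The vectors $\bar Z-\theta$ and $(Z_1-Z_2)/\sqrt{2N}$ are independent, with law $\mathcal N(0,\Gamma/N)$. Theorem 1 applies with $c=n/N$. $\square$

For example, let $\bar\Gamma=I$, and let $h_j$ be the indicator that the $j$th sample mean exceeds a threshold $t$. Then $H_j(z)=\Phi(\sqrt n(z_j-t))$, where $\Phi$ is the standard normal distribution function, continued analytically. Here (7) costs one complex error function per feature.

We can now prove the main result. It holds for each $\mu$ separately, and so implies (2) and (3).

**Theorem 2.** *Let $w$ be any learner that uses $n$ samples per class, and let $\rho(\mu)=\mathbf E f(w,\mu,\bar\Sigma)$ when its data have covariance $\bar\Sigma$. For each integer $\ell\ge1$, there is a learner $\hat w$ that uses $2n+\ell$ samples per class and satisfies*

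$$
\mathbf E\,f(\hat w,\mu,\Sigma)\ \ge\ \frac{\rho(\mu)^2}{\rho(\mu)+1/\ell}\ \ge\ \rho(\mu)-\frac1\ell
$$

*for all $\mu$ and all $\Sigma\preceq\bar\Sigma$, when its data have covariance $\Sigma$.*

*Proof.* Put $B=\Sigma_x+\Sigma_y$ and $\bar B=\bar\Sigma_x+\bar\Sigma_y$. Scale $w$ so that $w^T\bar Bw=1$ whenever $w\ne0$. Then $\rho=\mathbf E(w^Ta)^2$.

We regard a pair of samples, one from each class, as an observation from $\mathcal N(\mu,\Sigma)$. Apply Corollary 1 to the bounded matrix $T=ww^T$, computing $\hat T$ from the first $2n$ pairs. Let $\tilde a\sim\mathcal N(a,B/\ell)$ be the difference of the class means in the other $\ell$ pairs, and define

$$
\hat w=\hat T\tilde a .
$$

By independence, $\mathbf E\,\hat w^Ta=a^T(\mathbf E\,ww^T)a=\rho$.

Next, condition on $\tilde a$ and use the linear map $T\mapsto\bar B^{1/2}T\tilde a$ in Corollary 1. With $w$ independent of $\tilde a$, we get

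$$
\mathbf E\,\hat w^TB\hat w\le\mathbf E\,\hat w^T\bar B\hat w\le\mathbf E(w^T\tilde a)^2=\rho+\mathbf E\,w^TBw/\ell\le\rho+1/\ell .
$$

Finally, the Cauchy–Schwarz inequality gives $(\mathbf E\,\hat w^Ta)^2\le\mathbf E f(\hat w,\mu,\Sigma)\cdot\mathbf E\,\hat w^TB\hat w$. $\square$

## 3 The factor two is necessary

For $0<s<1$, consider the convex compact uncertainty set

$$
\mathcal S_s=\{\mathbf{diag}(D,D)\mid D\text{ diagonal},\ sI\preceq D\preceq I\}.
$$

Its largest element is $I$. By the *error* of a classification rule we mean the probability of misclassifying a new point, with equal class probabilities, averaged over the training data.

**Theorem 3.** *Suppose that $N+1/2<(2-s)n$, and let $\epsilon>0$. There are a dimension $d$ and a finite set $\mathcal M$ with the following properties.*

*(a) With $n$ samples per class and $\Sigma=I$, some learner has expected Fisher ratio at least $1/\epsilon$ throughout $\mathcal M$, and the associated linear classifier has error at most $\epsilon$.*

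*(b) With $N$ samples per class, $V_N(\mathcal M,\mathcal S_s)\le\epsilon$, and every classification rule has error at least $1/2-\epsilon$ somewhere on $\mathcal M\times\mathcal S_s$.*

*In particular, this holds for $N=2n-1$ when $s<1/(2n)$.*

*Proof.* Let $\beta=(N+1/2)/((2-s)n)$ and fix $\gamma\in(\beta,1)$. For a parameter $u\to\infty$, set

$$
t=\frac{u}{\sqrt{2n}},\qquad d=\lceil e^{4u^2}\rceil,\qquad p=\big(e^{-\gamma u^2}/d\big)^{1/2}.
$$

Let $\mathcal M$ consist of the pairs $(\theta,-\theta)$, where $\theta\in\{0,t\}^d$ has at least $pd/2$ nonzero entries. After we change the sign of the samples from $\mathbf Y$, all samples have law $\mathcal N(\theta,D)$.

For (a), let $\bar z\sim\mathcal N(\theta,I/(2n))$ be their mean. Take $w_j=1$ if $\bar z_j>2t$, and $w_j=0$ otherwise. Let $S$ and $F$ count the selected coordinates inside and outside the support of $\theta$. Both counts are binomial, with

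$$
\mathbf ES\ge(pd/2)\,\Phi(-u),\qquad \mathbf EF\le d\,\Phi(-2u).
$$

Since $pd\ge e^{3u^2/2}$, we have $\mathbf ES\to\infty$. Also,

$$
\frac{(\mathbf ES)^2}{d\,\Phi(-2u)}\ \ge\ \frac{p^2d\,\Phi(-u)^2}{4\,\Phi(-2u)}=e^{(1-\gamma+o(1))u^2}\to\infty .
$$

Apply Chebyshev's inequality to $S$ and Markov's inequality to $F$. They show that $f=2t^2S^2/(S+F)$ tends to infinity in probability, uniformly over $\mathcal M$. Given $w$, the classifier $\operatorname{sign}(w^Tx)$ has error $\Phi(-\sqrt{f/2})$. This proves (a).

For (b), draw the pairs $(\theta_j,D_{jj})$ independently, equal to $(t,s)$ with probability $p$ and to $(0,1)$ otherwise. Thus the informative features are the less noisy ones. This prior gives probability $1-o(1)$ to $\mathcal M\times\mathcal S_s$, so it suffices to bound the average Fisher ratio and the average error under it.

Counting the new point, each coordinate is observed $\nu=2N+1$ times. Let $L$ be the likelihood ratio of $\mathcal N(t,s)^{\otimes\nu}$ to $\mathcal N(0,1)^{\otimes\nu}$, and let $\mathbf E_0$ denote expectation under the latter law. A Gaussian integral gives

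$$
\mathbf E_0L^2=(s(2-s))^{-\nu/2}\exp\Big(\frac{\nu t^2}{2-s}\Big).
$$

The exponent equals $\beta u^2$. Therefore

$$
\kappa:=dp^2\,\mathbf E_0L^2=O\big(e^{-(\gamma-\beta)u^2}\big).
$$

Fix either label for the new point. The joint law of the training data and the new point then has $\chi^2$-divergence

$$
\big(1+p^2(\mathbf E_0L^2-1)\big)^d-1\le e^\kappa-1\to0
$$

from the standard Gaussian law. The two labels thus give laws whose total variation distance tends to zero. Every rule has average error at least $1/2-o(1)$.

It remains to bound the Fisher ratio. Given the training data, the $\theta_j$ are independent. Let $q_j$ be the posterior probability that $\theta_j=t$, and let $L'$ be the likelihood ratio for $2N$ observations. Since $\mathbf E_0L'^2\le\mathbf E_0L^2$, for $p\le1/2$ we have

$$
\mathbf E\|q\|^2=d\,\mathbf E_0\frac{p^2L'^2}{1-p+pL'}\le2\kappa .
$$

For a unit vector $w$, the ratio $f$ is at most $2(w^T\theta)^2/s$. The posterior mean of $(w^T\theta)^2$ is

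$$
t^2\Big((w^Tq)^2+\sum_jw_j^2q_j(1-q_j)\Big)\le t^2(\|q\|^2+\|q\|).
$$

So every learner has average Fisher ratio at most $(2t^2/s)(2\kappa+\sqrt{2\kappa})$, which tends to zero. $\square$

## 4 Robust learning against nonlinear classifiers

A large expected Fisher ratio does not by itself imply a small error, and the best classification rule for $\mathcal M$ need not be linear. The next result deals with both points. By Theorem 3, its constant $2$ cannot be lowered.

**Theorem 4.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that the following holds. Consider any classification rule that uses $n$ samples per class, and let $e(\mu)$ be its error when both classes have a known covariance $\Sigma_0\succ0$. If $N\ge(2+\epsilon)n+C_\epsilon$, there is a rule that uses $N$ samples per class, outputs a linear or constant classifier, and has error at most $e(\mu)+\epsilon$ for all $\mu$ and all $\Sigma_x,\Sigma_y\preceq\Sigma_0$.*

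We use a consequence of the Neyman–Pearson lemma that is familiar from randomized smoothing [5]. Suppose that $\xi\sim\mathcal N(0,Q)$ with $Q\succ0$, and that $0\le\varphi\le1$ is neither almost everywhere $0$ nor almost everywhere $1$. Then

$$
\big|\Phi^{-1}(\mathbf E\varphi(x+\xi))-\Phi^{-1}(\mathbf E\varphi(x'+\xi))\big|\le\|Q^{-1/2}(x-x')\|. \tag{8}
$$

*Proof.* We can assume that $\Sigma_0=I$. Put $\eta=\epsilon/6$, and choose $L>0$ with $\Phi(-L)\le\eta$. Let $\ell$ be an integer, $\sigma=\ell^{-1/2}$ and $r=(1-\sigma^2)^{1/2}$. We take $\ell$, depending only on $\epsilon$, so large that

$$
3\sigma\le\eta/2,\qquad \sup_x|\Phi(x/r)-\Phi(x)|\le\eta .
$$

*Step 1: linearizing the rule when the covariances equal $I$.* Let $R$ be the region that the trained rule assigns to $\mathbf X$. Choose a smooth, nondecreasing, 1-Lipschitz function $\psi$ with $|\psi|\le L+1$ and $\psi(x)=x$ on $[-L,L]$. With $g$ standard Gaussian, define

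$$
P(x)=\mathbf{Prob}(x+rg\in R\mid R),\qquad G(x)=\psi(\Phi^{-1}(P(x))).
$$

If $P$ is identically $0$ or $1$, take $G$ to be the corresponding limit of $\psi$. Then $G$ is smooth, $\|\nabla G\|\le1/r$ by (8), and $|\Phi(G)-P|\le\eta$.

Let $\bar x,\bar y$ be the means of $\ell$ further samples per class, and set

$$
U=r(G(\bar x)-G(\bar y)),\qquad \tau=(\mathbf EU^2)^{1/2}.
$$

Note that $|U|\le K:=2L+2$. The points $\bar x+rg$ and $\bar y+rg$ have the laws of new samples from the two classes. Hence

$$
e(\mu)\ge\tfrac12\mathbf E\big[\Phi(-G(\bar x))+\Phi(G(\bar y))\big]-\eta\ \ge\ \mathbf E\,\Phi\Big(-\frac{|U|}{2r}\Big)-\eta\ \ge\ \Phi(-\tau/2)-2\eta. \tag{9}
$$

The second inequality holds because $\Phi(-|b-c|/2)$ is the Bayes error between $\mathcal N(b,1)$ and $\mathcal N(c,1)$. The third uses the convexity of $\Phi(-x)$ for $x\ge0$.

We now average the gradient of $G$ along a path on which the noise has constant variance, as in the Maurey–Pisier argument [11]. With $g'$ an independent standard Gaussian, let

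$$
x_t=\bar x\sin^2t+\bar y\cos^2t+\sqrt2\,\sigma g'\sin t\cos t,\qquad w=r\int_0^{\pi/2}\nabla G(x_t)\sin2t\,dt .
$$

Then $\|w\|\le1$. The vector $(\sin^2t,\cos^2t,\sqrt2\sin t\cos t)$ has unit length. Its derivative is orthogonal to it and has length $\sqrt2$. So $dx_t/dt=a\sin2t+\xi_t$, where $\xi_t\sim\mathcal N(0,2\sigma^2I)$ is independent of $(x_t,R)$.

Integrating the derivative of $G(x_t)$ gives

$$
U-w^Ta=r\int_0^{\pi/2}\nabla G(x_t)^T\xi_t\,dt .
$$

By Minkowski's inequality, the right side has root mean square at most $\pi\sigma/\sqrt2\le3\sigma$. Therefore $v=Uw$ satisfies

$$
\mathbf E\,v^Ta\ge\tau^2-3\sigma\tau,\qquad \mathbf E\|v\|^2\le\tau^2,\qquad \mathbf E(v^Ta)^2\le K^2(K+3)^2. \tag{10}
$$

*Step 2: passing to unknown covariances.* The vector $v$ is a bounded statistic of $n'=n+\ell$ pairs. By Corollary 1 and its proof, there is a function $\hat v$ of two independent inputs, with laws

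$$
\mathcal N(\mu,\Sigma/(2n'))\quad\text{and}\quad\mathcal N(0,\Sigma/(2n')), \tag{11}
$$

that satisfies (10) for all $\Sigma\preceq I$.

Suppose that $\tau\ge2\eta$. Then

$$
\mathbf E\big[\hat v^Ta-(\tau-\eta)\|\hat v\|\big]\ge(\eta-3\sigma)\tau\ge\eta^2 .
$$

Call $\hat v$ *good* if $\hat v^Ta>(\tau-\eta)\|\hat v\|$. By the Cauchy–Schwarz inequality and (10), this has probability at least $p_0=\eta^4/(K^2(K+3)^2)$.

Consider the hyperplane through $(\mu_x+\mu_y)/2$ with a good normal. Its error is at most $\Phi(-(\tau-\eta)/2)$, which is at most $e(\mu)+3\eta$ by (9). If instead $\tau<2\eta$, then (9) shows that a constant classifier meets the same bound.

*Step 3: raising the probability of success.* Take $N_0\ge(2+\epsilon)n'$ pairs, with mean $\bar Z$. Orthonormal contrasts of these pairs give $N_0-1$ independent vectors $E_j\sim\mathcal N(0,\Sigma)$, independent of $\bar Z$. Put $\lambda^2=1/(2n')-1/N_0$. For $j=1,\dots,J$, where $2J<N_0$, evaluate $\hat v$ at the inputs

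$$
\bar Z+\lambda E_{2j-1},\qquad E_{2j}/\sqrt{2n'} .
$$

These have the laws (11). Given $\bar Z$, the resulting candidates $\hat v_j$ are independent, and each is good with the same probability $q(\bar Z)$.

Suppose again that $\tau\ge2\eta$. Since $\mathbf Eq\ge p_0$, the event $q\ge p_0/2$ has probability at least $p_0/2$. Unless $q$ is identically $1$, (8) shows that $\Phi^{-1}(q)$ is a Lipschitz function of the standardized $\bar Z$, with constant $1/(\lambda\sqrt{N_0})\le\sqrt{2/\epsilon}$. By the Gaussian isoperimetric inequality, with probability at least $1-\eta$,

$$
q(\bar Z)\ge q_0:=\Phi\Big(\Phi^{-1}(p_0/2)-\sqrt{2/\epsilon}\,\big[\Phi^{-1}(1-\eta)-\Phi^{-1}(p_0/2)\big]\Big).
$$

The number $q_0>0$ depends only on $\epsilon$. Choose $J$ with $(1-q_0)^J\le\eta$. Then some candidate is good with probability at least $1-2\eta$.

Finally, use $\ell'$ further samples per class to minimize the empirical error over the regions $\{x\mid\hat v_j^Tx>b\}$, with $j\le J$ and $b\in[-\infty,\infty]$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $j$, the expected excess error is at most $\eta$ for some $\ell'$ that depends only on $J$ and $\eta$.

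For either range of $\tau$, the total error is at most $e(\mu)+6\eta$. Since $\ell$, $J$ and $\ell'$ depend only on $\epsilon$, we can take $N_0=N-\ell'$ once $C_\epsilon$ is large enough. $\square$

## 5 Robust estimation and testing

Corollary 1 is not specific to classification.

**Corollary 2.** *Suppose that a procedure uses $n$ observations from $\mathcal N(\theta,\bar\Gamma)$, with $\bar\Gamma\succ0$ known. The following can be achieved with $2n$ observations from $\mathcal N(\theta,\Gamma)$, simultaneously for all $\Gamma\preceq\bar\Gamma$.*

*(a) If the procedure estimates a function $g(\theta)\in\mathbb R^k$, there is an estimator whose mean squared error is no larger at any $\theta$.*

*(b) If the procedure tests between two arbitrary sets of means, with both error probabilities at most $\epsilon$, there is a test with both error probabilities at most $2\epsilon(1+\epsilon)$.*

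*Proof.* For (a), the bias is unchanged and the covariance does not increase. For (b), let $T\in\{0,1\}$ be the given decision and $b\in\{0,1\}$ the correct one. If $T$ errs with probability $e\le\epsilon$, then $\mathbf E(\hat T-b)^2\le e^2+e(1-e)/2$. Threshold $\hat T$ at $1/2$ and apply Markov's inequality. $\square$

For instance, the upper bounds proved under white noise for sparse detection and sparse quadratic functionals [6], and for the $\ell_1$ norm of the mean [4], carry over to every unknown covariance $\Gamma\preceq I$ once two observations are available.

The penalty $2-s$ in Theorem 3 tends to one as the uncertainty shrinks. For estimation there is no such relief.

**Theorem 5.** *Let $0<s<1$, $2\le N<2n$ and $A>0$. There are a dimension $d$, a cube in $\mathbb R^d$ and a polynomial $g$ with the following properties. From $n$ observations with covariance $I$, the value $g(\theta)$ can be estimated with mean squared error at most $1$ on the cube. From $N$ observations, every estimator has mean squared error at least $A$ for some $\theta$ in the cube and some diagonal covariance $sI\preceq\Gamma\preceq I$.*

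The proof uses the duality between unbiased estimation and two-prior lower bounds for separable functionals; see [12].

*Proof.* For an integer $k\ge1$, put

$$
\phi(t)=\frac{(\sqrt n\,t)^k}{\sqrt{k!}},\qquad g(\theta)=\frac1{\sqrt{2d}}\sum_{j=1}^d\phi(\theta_j).
$$

With $n$ observations of unit variance, $\mathrm{He}_k(\sqrt n\,\bar Z_j)/\sqrt{k!}$ is unbiased for $\phi(\theta_j)$. Its variance is $1$ at $\theta_j=0$, and hence at most $2$ on some interval $[-\eta,\eta]$. This proves the first claim on the cube $[-\eta,\eta]^d$.

For the second claim, consider the $N$ observations $z\in\mathbb R^N$ of one coordinate. Norms and inner products below are in $L^2(\mathcal N(0,I_N))$. For $\omega=(t,v)\in[-\eta,\eta]\times[s,1]$, let $L_\omega$ be the likelihood ratio of $\mathcal N(t\mathbf 1,vI_N)$ to $\mathcal N(0,I_N)$.

Up to normalization, these ratios include all functions $\exp(\alpha\sum z_i-\beta\sum z_i^2)$ with $|\alpha|$ and $\beta\ge0$ small. We can differentiate repeatedly in $L^2$ at $\alpha=\beta=0$, by dominated convergence. So the closed span of the $L_\omega$ contains every polynomial in $\sum z_i$ and $\sum z_i^2$.

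Let $u,u'$ be independent uniform unit vectors orthogonal to $\mathbf 1$. By symmetry,

$$
U(z)=\mathbf E_u\,\phi\big(\bar z+i\,u^Tz/\sqrt N\big)
$$

is a real polynomial of this kind. Since the complex noise is circular, $\langle U,L_\omega\rangle=\phi(t)$, and in particular $\langle U,1\rangle=0$. Wick's formula gives

$$
\|U\|^2=(n/N)^k\,\mathbf E(1+u^Tu')^k .
$$

The support of $u^Tu'$ contains $1$, and $N<2n$. Hence $\|U\|\to\infty$ as $k\to\infty$.

Fix $k$. As $U$ is orthogonal to the constants, there is a finite sum $W=\sum_\omega c_\omega(L_\omega-1)$ with $\|W-U\|\le\|U\|/2$. It satisfies $\langle W,U\rangle\ge\|W\|\|U\|/3$.

For large $d$, put $\delta=1/(2\sqrt d\,\|W\|)$. Let $\pi_\pm$ assign mass $\delta\max(\pm c_\omega,0)$ to each $\omega$, and the remaining mass to $(0,1)$. Draw the means and variances of the $d$ coordinates independently from $\pi_+$, or independently from $\pi_-$.

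The two marginal likelihood ratios of one coordinate differ by $\delta W$, and both are at least $1/2$ for large $d$. Their $\chi^2$-divergence is thus at most $1/(2d)$. The laws of the full data have $\chi^2$-divergence at most $e^{1/2}-1$, and so total variation distance at most $1/2$.

On the other hand, the two prior means of $g$ differ by

$$
\frac{d\,\delta\,\langle W,U\rangle}{\sqrt{2d}}\ge\frac{\|U\|}{9},
$$

while its prior variances are $O(\delta)$, which tends to zero as $d\to\infty$. Comparing an estimator with the midpoint of the two means gives a test between the priors. Under one of them, the estimator must therefore err by at least $\|U\|/18-o(1)$ with probability at least $1/4-o(1)$. Choosing first $k$ and then $d$ large completes the proof. $\square$
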